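# The Limits of Full Model Refitting for the Logistic Partially Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Double machine learning for the logistic partially linear model starts from an unrestricted fit of the outcome on the exposure and the covariates. Full model refitting (Liu, Zhang and Zhou, 2021) then uses two further regressions to turn this fit into a function of the covariates alone. We determine what these regressions contribute when the exposure and the logit are bounded, only error bounds on the fits are known, and the worst case is taken over fits.

Let $\epsilon$, $\delta$ and $\kappa$ bound the root mean squared errors of the full model, of the exposure mean among controls, and of the refitting regressions. Assume $n^{-1/2}\le\epsilon\le\kappa$ and put $\zeta=\min(\delta,\kappa)$. Suppose that the conditional exposure density lies between $\lambda\le 1/4$ and $L\ge4$, relative to the uniform law on an interval or on an equally spaced grid of at least $L$ points. When $L\zeta$ is below a constant, the minimax error for the log odds ratio has order
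$$n^{-1/2}+\zeta\min\Big\{1,\ \kappa,\ \frac{\epsilon}{\sqrt{\lambda+\zeta/L}}\Big\}.$$
Without refitting and positivity, and for fixed $L$, the usual product $\epsilon\delta$ thus becomes $\min(\delta,\epsilon\sqrt\delta)$, and the $n^{-1/4}$ requirement becomes $n^{-1/3}$. In this setting no estimator is uniformly doubly robust. With no bound on the density, the refitting rate cannot be improved, and the lower bound on its bias term holds even for an exact full model.

## 1 Introduction

Let $D_i=(Y_i,A_i,X_i)$, $i=1,\dots,n$, be independent copies of $D=(Y,A,X)$, with binary outcome $Y$, scalar exposure $A$ and covariates $X$. Write $\sigma$ for the expit function and suppose that
$$\mathbb P(Y=1\mid A,X)=\sigma\{\ell_0(A,X)\},\qquad \ell_0(a,x)=\beta_0a+r_0(x).\tag{1}$$
The target is the conditional log odds ratio $\beta_0$. Tan (2019) gave a doubly robust score for it, with nuisance functions $r_0$ and $m_0(x)=\mathbb E(A\mid Y=0,X=x)$. Liu, Zhang and Zhou (2021), henceforth LZZ, used this score within the double machine learning framework of Chernozhukov et al. (2018).

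A generic learner returns an estimate $\hat\ell$ of the full model $\ell_0$, and this estimate need not have the form $\beta a+r(x)$. LZZ therefore introduced full model refitting (FMR). It estimates
$$a_0(x)=\mathbb E(A\mid X=x),\qquad t_0(x)=\mathbb E\{\ell_0(A,X)\mid X=x\}$$
and uses the identity $r_0=t_0-\beta_0a_0$. They obtain root-$n$ inference when all four fits $\hat\ell,\hat m,\hat a,\hat t$ are uniformly consistent and have $L^2$ error $o(n^{-1/4})$.

We ask how far this can be improved. An accurate $\hat\ell$ seems to contain $r_0$ already, so one might expect that a better estimator could drop the last two regressions at no cost. We show that it cannot, and we compute the cost. The answer depends on positivity, that is, on whether every exposure level can occur at every covariate value. Model (1) does not need positivity for identification, and LZZ do not assume it.

Let $\epsilon$ and $\delta$ bound the errors of $\hat\ell$ and $\hat m$, and let $\kappa$ bound those of $\hat a$ and $\hat t$. Let the conditional density of $A$, relative to a known measure $\mu$, lie in $[\lambda,L]$. The table lists four special cases of Corollary 1. They require a bounded exposure and logit, $n^{-1/2}\le\epsilon\le1$, and small $\delta$. In the first three rows, $L\ge4$ is fixed and $\mu$ is uniform on an interval or on an equally spaced grid of at least $L$ points.

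| Setting | Minimax error beyond $n^{-1/2}$ | Root-$n$ threshold when $\epsilon=\delta$ |
|---|---|---|
| Refitting with $\kappa=\epsilon=\delta$ | $\epsilon\delta$ | $n^{-1/4}$ |
| No refitting, fixed $\lambda\in(0,1/4]$ | $\epsilon\delta$ | $n^{-1/4}$ |
| No refitting, $\lambda=0$ | $\min(\delta,\epsilon\sqrt\delta)$ | $n^{-1/3}$ |
| No refitting, no density bounds | $\delta$ | $n^{-1/2}$ |

The upper bound in the third row comes from a new procedure that flattens the full model and trains no further learner. The matching lower bound compares a hypothesis under which $\hat\ell$ is exact with one under which $\hat m$ is exact. It therefore also rules out double robustness (Corollary 2).

We work in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). In that framework, Bonvini et al. (2024) and Jin and Syrgkanis (2025) proved lower bounds of product type, and Jin, Mackey and Syrgkanis (2025) studied the partially linear model with identity link. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) refined the theory for that model by separating approximation error from stochastic error. In these partially linear results, the learners supply functions of $X$ alone, so the conversion problem addressed by FMR does not arise.

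The estimator of Vansteelandt and Dukes (2022) does start from an unrestricted fit, and it uses the same two extra regressions as FMR. Dorn (2025) and Zhang and Chen (2025) study doubly robust estimation of average and dose-response effects under weak or absent positivity. There the target itself becomes hard to estimate or to identify, whereas here the information for $\beta_0$ stays bounded away from zero. To our knowledge, the rate $\epsilon\sqrt{L\delta}$, its matching lower bound and the accompanying failure of double robustness are new.

Section 2 introduces the scores and Section 3 constructs the estimator. Section 4 states the upper and lower bounds, which are proved in the Appendix.

## 2 Neyman orthogonal scores

Write $\|\cdot\|_q$ for the $L^q(P)$ norm and $\mathbb P_n$ for the sample average. We treat the fit $\hat f=(\hat\ell,\hat m,\hat a,\hat t)$ as fixed, as it is after conditioning on a training sample.

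Let $\rho(a,x)$ be a candidate for $r_0(x)$ that is allowed to depend on $a$. When $\delta\le\kappa$, we use the score of Tan (2019) with the weight adopted by LZZ:
$$h(D;\beta,\rho)=\big[Ye^{-\beta A}\sigma\{-\rho(A,X)\}-(1-Y)\sigma\{\rho(A,X)\}\big]\{A-\hat m(X)\}.\tag{2}$$
When $\kappa<\delta$, we use a version of the score of Vansteelandt and Dukes (2022):
$$h(D;\beta,\rho)=\{W-\beta A-\rho(A,X)\}\{A-\hat a(X)\},\qquad W=\hat\ell+\frac{Y-\sigma(\hat\ell)}{\sigma'(\hat\ell)}.\tag{3}$$
In either case the exposure mean in the score has error at most $\zeta=\min(\delta,\kappa)$. Given a parameter range $[-B,B]$, let $\hat\beta[\rho]$ be the smallest minimizer of $|\mathbb P_nh(D;\beta,\rho)|$ over that range.

Model (1) implies $\mathbb E\{YF(A,X)\}=\mathbb E\{(1-Y)e^{\ell_0}F(A,X)\}$ for every bounded $F$. Hence score (2) satisfies
$$\mathbb Eh(D;\beta,\rho)=\mathbb E\big[(1-Y)\sigma(-\rho)\{e^{r_0+(\beta_0-\beta)A}-e^{\rho}\}(A-\hat m)\big].\tag{4}$$

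**Remark 1.** If $\beta=\beta_0$ and $\rho$ depends only on $x$, then $A$ can be replaced by $m_0(X)$ in (4), which gives a product of errors. If $\rho$ depends on $a$, a first order term remains, as LZZ observed. That term is bounded by the $L^1$ distance from $\rho$ to a function of $x$, and we do not need to know this function.

## 3 Method

### 3.1 Flattening the full model

Given a pilot value $b$ for $\beta_0$, put $u(a,x)=\hat\ell(a,x)-ba$. This is close to $r_0(x)$ at the exposure levels that are likely given $X=x$, but we do not know which levels those are. We can still produce a short list of candidates for $r_0(x)$, in the spirit of list-decodable estimation (Charikar, Steinhardt and Valiant, 2017).

Let $N=\lceil2L\rceil$, and let $F_x$ be the distribution function of $u(A',x)$ for $A'\sim\mu$. The candidates are the quantiles
$$q_j(x)=\inf\{y:F_x(y)\ge j/N\},\qquad j=1,\dots,N.$$
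For a width $\tau>0$, define
$$U_x=\bigcup_{j=1}^N[q_j(x)-\tau,\,q_j(x)+\tau],\qquad T_x(y)=\int_0^y\mathbf 1\{y'\notin U_x\}\,dy',\qquad \rho(a,x)=T_x\{u(a,x)\}.\tag{5}$$
The map $T_x$ is constant near each candidate and has slope one elsewhere.

**Proposition 1.** *Suppose that $u$ is bounded and that the law of $A$ given $X$ has $\mu$-density at most $L$. Let $\bar\epsilon=\|u-r_0\|_2$. Then there is a function $\bar\rho$ of $x$ alone such that $|\rho|,|\bar\rho|\le\sup|u|$ and*
$$\|\rho-\bar\rho\|_1\le\frac{3\bar\epsilon^2}{2\tau},\qquad\max\{\|\rho-r_0\|_2,\ \|\bar\rho-r_0\|_2\}\le\sqrt2\,\bar\epsilon+6L\tau.$$

*Proof.* Put $\omega^2(x)=\mathbb E\{(u-r_0)^2\mid X=x\}$, and let $[y_1,y_2]$ be the interval with centre $r_0(x)$ and radius $\sqrt2\,\omega(x)$. By Chebyshev's inequality, $u(A,x)$ lies in this interval with conditional probability at least $1/2$. The density bound gives
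$$F_x(y_2)-F_x(y_1-)\ge1/(2L)\ge1/N.$$
So some $j/N$ lies in $(F_x(y_1-),F_x(y_2)]$, and then $q_j(x)\in[y_1,y_2]$.

Let $\bar q(x)$ be the first such quantile and put $\bar\rho(x)=T_x\{\bar q(x)\}$. Then $\|\bar q-r_0\|_2\le\sqrt2\,\bar\epsilon$. Since $T_x$ is 1-Lipschitz and is constant within distance $\tau$ of $\bar q(x)$,
$$|\rho-\bar\rho|\le(|u-\bar q|-\tau)_+\le\frac{(u-\bar q)^2}{4\tau}.$$
The first bound follows from $\|u-\bar q\|_2^2\le(1+\sqrt2)^2\bar\epsilon^2\le6\bar\epsilon^2$. The other claims follow from $|T_x(y)|\le|y|$ and $|T_x(y)-y|\le2N\tau\le6L\tau$. ∎

**Remark 2.** By Remark 1, the two contributions to the bias that depend on $\tau$ have orders $\bar\epsilon^2/\tau$ and $\zeta L\tau$. Balancing them gives $\bar\epsilon\sqrt{L\zeta}$. Since $\bar\epsilon\le\epsilon+|b-\beta_0|$, flattening also contracts the pilot error when $L\zeta$ is small, so it can be iterated.

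### 3.2 The estimator

Given a pilot $b$ and an accuracy level $s$, consider three rules for forming a candidate $\rho_{b,s}$. Each rule comes with two numbers, $s_*$ and $g$.

| Rule | $\rho_{b,s}$ | $s_*$ | $g$ |
|---|---|---|---|
| Refitting, if $\kappa<\infty$ | $\hat t(x)-b\hat a(x)$ | $\kappa$ | $1$ |
| Averaging, if $\lambda>0$ | $\int\{\hat\ell(a,x)-ba\}\,\mu(da)$ | $\epsilon/\sqrt\lambda$ | $1$ |
| Flattening | (5) with $\tau=s/\sqrt{L\zeta}$ | $\epsilon$ | $\sqrt{L/\zeta}$ |

Choose the available rule with the smallest value of $gs_*$. Start from $\hat\beta^{(0)}=\hat\beta[0]$ and put $s_j=2^{-j}/g$. For $j=0,1,\dots$, as long as $s_j\ge\max\{s_*,1/(gn)\}$, perform two steps:

1. Round $\hat\beta^{(j)}$ to a nearest point $b_j$ of the grid $(s_j/2)\mathbb Z\cap[-B,B]$.
2. Let $\hat\beta^{(j+1)}$ be the projection of $\hat\beta[\rho_{b_j,s_j}]$ onto $[b_j-s_j,b_j+s_j]$.

The last iterate is the estimator $\hat\beta$. There are at most $1+\log_2n$ iterations, all on the same sample. If $\zeta=0$ or no rule is available, set $\hat\beta=\hat\beta[0]$.

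## 4 Asymptotic analysis

Fix $B\ge1$ and $0<v\le1/20$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $B$ and $v$.

**Assumption REG (Regularity).** Model (1) holds with $|A|\le1$, $|\beta_0|\le B$, $|r_0|\le B$ and $\mathbb E\,\mathrm{Var}(A\mid X)\ge v$.

**Assumption EXP (Exposure law).** There are a known probability measure $\mu$ on $[-1,1]$ and known numbers $0\le\lambda\le1\le L<\infty$ such that the law of $A$ given $X$ has a $\mu$-density with values in $[\lambda,L]$.

**Assumption ML (Quality of the fits).** The fits satisfy $|\hat\ell|,|\hat t|\le2B$ and $|\hat m|,|\hat a|\le1$. For known $\delta\in[0,1]$, finite $\epsilon\ge0$ and $\kappa\in[\epsilon,\infty]$,
$$\|\hat\ell-\ell_0\|_2\le\epsilon,\qquad\|\hat m-m_0\|_2\le\delta,\qquad\max\{\|\hat a-a_0\|_2,\|\hat t-t_0\|_2\}\le\kappa.$$

**Remark 3.** The value $\kappa=\infty$ means that no refitting is done. We take $\kappa\ge\epsilon$ because FMR trains $\hat t$ on $\hat\ell$, so the guarantee for $\hat t$ includes the error of $\hat\ell$. Let $\mu_J$ be uniform on $J$ equally spaced points from $-1$ to $1$, and let $\mu_\infty$ be uniform on $[-1,1]$. For an exposure on the $J$-point grid, Assumption EXP holds automatically with $\mu=\mu_J$, $\lambda=0$ and $L=J$.

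Let $\mathcal P(\hat f;\epsilon,\delta,\kappa)$ be the set of laws satisfying the three assumptions. The upper bounds hold for any covariate space. For the lower bounds and the minimax risk we take $X\in[0,1]$. Define
$$\mathcal R_n=\sup_{\hat f}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P(\hat f;\epsilon,\delta,\kappa)}\mathbb E_P|\tilde\beta-\beta_0|,\qquad\Gamma=\min\Big\{1,\kappa,\frac{\epsilon}{\sqrt{\lambda+\zeta/L}}\Big\},$$
with $\zeta\Gamma=0$ when $\zeta=0$. The estimator $\tilde\beta$ may depend in any way on the data, the fit and the constants in the assumptions.

### 4.1 Upper bounds

**Theorem 1.** *There is a constant $c_0\in(0,1]$ such that the following hold for every fit and every $n$.*

*(a) Under Assumptions REG, EXP and ML, if $L\zeta\le c_0$, then $\mathbb E|\hat\beta-\beta_0|\le C(n^{-1/2}+\zeta\Gamma)$.*

*(b) Under Assumptions REG and ML alone, the estimator restricted to the refitting rule satisfies $\mathbb E|\hat\beta-\beta_0|\le C\{n^{-1/2}+\zeta\min(1,\kappa)\}$.*

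Part (b) is a finite-sample form of the product bounds behind LZZ and Vansteelandt and Dukes (2022). Part (a) improves on it whenever $\Gamma$ has smaller order than $\min(1,\kappa)$.

One more flattening step gives a normal limit without refitting. Round $\hat\beta$ to a nearest point $b$ of $n^{-1/2}\mathbb Z\cap[-B,B]$. Form $\rho$ by (5) with this pilot and with
$$\tau^2=\frac{\epsilon^2+n^{-1}}{\delta+n^{-1/2}},$$
and put $\hat\beta_{\mathsf F}=\hat\beta[\rho]$. Let $h_0$ be score (2) evaluated at $\beta_0,r_0,m_0$, and let $I_0=\mathbb E\{\sigma(-r_0)Ye^{-\beta_0A}A(A-m_0)\}$.

**Theorem 2.** *Consider any sequence of fits and laws satisfying Assumptions REG, EXP and ML with $\kappa=\infty$, fixed $L$, and $|\beta_0|\le B/2$. Suppose that*
$$\epsilon=o(n^{-1/4}),\qquad\delta=o(1),\qquad\epsilon^2\delta=o(n^{-1}).$$
*Then $\sqrt n(\hat\beta_{\mathsf F}-\beta_0)=I_0^{-1}\sqrt n\,\mathbb P_nh_0+o_{\mathbb P}(1)$. After division by $I_0^{-1}(\mathbb Eh_0^2)^{1/2}$, this converges in law to $\mathrm N(0,1)$.*

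**Remark 4.** This is the expansion in Theorem 2 of LZZ, obtained from two fits instead of four. It needs neither positivity nor uniform consistency. Its rate conditions hold when $\epsilon,\delta=o(n^{-1/3})$.

### 4.2 Lower bounds

Call two sets of laws $\mathcal Q_0,\mathcal Q_1$ *indistinguishable at distance $b$* if $\beta_0=0$ on $\mathcal Q_0$, $\beta_0=b$ on $\mathcal Q_1$, and for every $n$ and every estimator $\tilde\beta$,
$$\sup_{P\in\mathcal Q_0\cup\mathcal Q_1}\mathbb P_P(|\tilde\beta-\beta_0|\ge b/2)\ge1/2.$$

**Theorem 3.** *Let $\mu=\mu_J$ with $4\le L\le J\le\infty$. Suppose that $\lambda\le1/4$, $L\zeta\le1$ and $\zeta\Gamma>0$. There are a fit $\hat f$ and sets $\mathcal Q_0,\mathcal Q_1\subset\mathcal P(\hat f;\epsilon,\delta,\kappa)$ that are indistinguishable at distance $c\zeta\Gamma$. On $\mathcal Q_1$ we have $\hat m=m_0$. If $\lambda=0$, then on $\mathcal Q_0$ we have $\hat\ell=\ell_0$ almost surely.*

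Once the exposure has of order $1/\zeta$ levels, the accuracy of the full model no longer affects the rate.

**Theorem 4.** *There is a constant $C_0$ with the following property. Let $\mu=\mu_J$, $L=J<\infty$, $\lambda=0$ and $J\zeta\ge C_0$. There are a fit $\hat f$ and two subsets of $\mathcal P(\hat f;0,\delta,\kappa)$ that are indistinguishable at a distance of at least $c\zeta\min(1,\kappa)$.*

**Corollary 1 (Minimax rates).** *Let $n^{-1/2}\le\epsilon\le\kappa$.*

*(a) If $\mu=\mu_J$, $4\le L\le J\le\infty$, $\lambda\le1/4$ and $L\zeta\le c_0$, then*
$$\mathcal R_n\asymp n^{-1/2}+\zeta\min\Big\{1,\kappa,\frac{\epsilon}{\sqrt{\lambda+\zeta/L}}\Big\}.$$

*(b) In the setting of Theorem 4, and also when Assumption EXP is dropped,*
$$\mathcal R_n\asymp n^{-1/2}+\zeta\min(1,\kappa).$$

**Remark 5.** LZZ impose no density bounds. In that generality, part (b) shows that the FMR error $n^{-1/2}+\delta\kappa$ is optimal for $\delta\le\kappa\le1$, however small $\epsilon\in[n^{-1/2},\kappa]$ may be.

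Part (a) shows what a bounded density adds. Fix $L$, take $\lambda=0$, and omit refitting. Let $\epsilon=n^{-\alpha}$ and $\delta=n^{-\alpha'}$ with $\alpha,\alpha'\in(0,1/2)$. Then root-$n$ estimation is possible exactly when $2\alpha+\alpha'\ge1$. At $\epsilon=\delta=n^{-1/4}$, the best possible rate is $n^{-3/8}$.

The estimator in Section 3 uses the values of $\epsilon$ and $\delta$. The next result shows that this dependence cannot be removed.

**Corollary 2 (Failure of double robustness).** *Let $\mu=\mu_J$, $4\le L\le J\le\infty$ and $\lambda=0$. For any $\epsilon>0$ and $0<\delta\le1/L$, there is a fit such that, for all $n$, every estimator has maximal risk at least $c\min(\delta,\epsilon\sqrt{L\delta})$ over*
$$\mathcal P(\hat f;0,\delta,\infty)\ \cup\ \mathcal P(\hat f;\epsilon,0,\infty).$$
*In particular, take $\epsilon=1$ and $\delta=c_0/L$. Each of the two classes then admits an estimator with risk at most $Cn^{-1/2}$, but every estimator has maximal risk at least $c/L$ over their union.*

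**Remark 6.** Rate double robustness fails as well. For fixed $L$, each of the error pairs $(\epsilon,\delta)=(n^{-1/3},n^{-1/3})$ and $(n^{-2/5},n^{-1/5})$ permits root-$n$ estimation. Corollary 2 with $\epsilon=n^{-1/3}$ and $\delta=n^{-1/5}$ shows that any single procedure has worst-case risk of order at least $n^{-13/30}$ under one of the two pairs.

**Remark 7.** For $J=4$ and $\lambda=0$, the example behind Theorem 3 has two kinds of patients, distinguished by a feature of $X$ too fine to learn. One kind receives doses $\pm1$ and the other receives $\pm1/3$. A learner can then predict baseline risk from the dose alone.

Under $\mathcal Q_0$, the dose has no effect and the doses within each kind may be slightly unbalanced. Under $\mathcal Q_1$, the dose has an effect and the mean control dose is zero for each kind, but a few patients receive a dose meant for the other kind. The pooled data have the same law in both cases.

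Throughout the construction, $\mathrm{Var}(A\mid X)\ge1/20$ pointwise and every fit has uniform error $O(\Gamma+L\zeta)$. So requiring uniform consistency does not remove the $n^{-1/3}$ threshold.

**Remark 8.** The lower bounds concern the least favourable fit. A fit that is already partially linear needs no conversion. We do not prove matching lower bounds for grids with two or three levels. We also leave open the case $L\zeta>c_0$ outside the setting of Theorem 4. For an unrestricted exposure on a grid, this is only the window $c_0<J\zeta<C_0$.

# Appendix

## A Proof of Theorem 1

For deterministic functions $\rho(a,x)$ and $\bar\rho(x)$ bounded by $3B$, define
$$\mathcal B(\rho,\bar\rho)=\|\rho-\bar\rho\|_1+\zeta\|\bar\rho-r_0\|_2+\zeta\epsilon,$$
$$S(\rho)=\sup_{|\beta|\le B}|(\mathbb P_n-P)h(\cdot;\beta,\rho)|,\qquad S'(\rho)=\sup_{|\beta|\le B}\big|(\mathbb P_n-P)\{h(\cdot;\beta,\rho)-h(\cdot;\beta,r_0)\}\big|.$$

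**Lemma A1.** *Under Assumptions REG and ML, if $\zeta$ is below a sufficiently small constant, then*
$$|\mathbb Eh(D;\beta_0,\rho)|\le C\mathcal B(\rho,\bar\rho),\qquad|\hat\beta[\rho]-\beta_0|\le C\{\mathcal B(\rho,\bar\rho)+S(\rho)\}.$$
*Moreover, $\mathbb ES(\rho)\le Cn^{-1/2}$ and $\mathbb ES'(\rho)\le Cn^{-1/2}\|\rho-r_0\|_2$.*

*Proof.* Both scores, and their derivatives in $\beta$, are bounded and Lipschitz in the value of $\rho$. The last two claims follow from the inequality $\sup_{|\beta|\le B}|G(\beta)|\le|G(0)|+\int_{-B}^B|G'(\beta)|\,d\beta$ and a variance bound at each $\beta$.

Replacing $\rho$ by $\bar\rho$ changes $\mathbb Eh$ by at most $C\|\rho-\bar\rho\|_1$, uniformly in $\beta$. Put $\Psi(\beta)=\mathbb Eh(D;\beta,\bar\rho)$ and $d=\beta_0-\beta$. We claim that
$$|\Psi(\beta_0)|\le C\zeta(\|\bar\rho-r_0\|_2+\epsilon),\qquad|\Psi(\beta)-\Psi(\beta_0)|\ge c|d|.\tag{A1}$$

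For score (2), the first inequality follows from (4), the identity $\mathbb E\{(1-Y)(A-m_0)\mid X\}=0$ and Cauchy–Schwarz. Put $w=\sigma(-\bar\rho)e^{r_0}$, which is bounded above and away from zero. The same identity gives
$$\Psi(\beta)-\Psi(\beta_0)=\mathbb E\{(1-Y)w(e^{dA}-e^{dm_0})(A-m_0)\}+\mathbb E\{(1-Y)w(e^{dA}-1)(m_0-\hat m)\}.$$
By the mean value theorem and $\mathbb P(Y=0\mid A,X)\ge\sigma(-2B)$, the first term has absolute value at least $c|d|\,\mathbb E(A-m_0)^2\ge c|d|v$. The second has absolute value at most $C|d|\zeta$. This proves (A1) for small $\zeta$.

For score (3), Taylor's theorem gives $|\mathbb E(W\mid A,X)-\ell_0|\le C(\hat\ell-\ell_0)^2$. Therefore
$$|\Psi(\beta_0)|\le|\mathbb E\{(r_0-\bar\rho)(a_0-\hat a)\}|+C\epsilon^2,$$
and $\epsilon^2\le\zeta\epsilon$ because here $\zeta=\kappa\ge\epsilon$. Also $\Psi(\beta)-\Psi(\beta_0)=d\,\mathbb E\{A(A-\hat a)\}$, and the last expectation is at least $v-\zeta$. So (A1) holds for this score too.

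The first claim of the lemma follows from (A1). For the second, combine (A1) with $|\mathbb P_nh(D;\hat\beta[\rho],\rho)|\le|\mathbb P_nh(D;\beta_0,\rho)|$. ∎

Taking $\rho=\bar\rho=0$ gives $|\hat\beta[0]-\beta_0|\le C\{\zeta+S(0)\}$. This covers the cases in which $\zeta=0$ or no rule is available.

**The three rules.** Suppose that $s\ge s_*$, $|b|\le B$ and $|b-\beta_0|\le s$. Every rule has $s_*\ge\epsilon$ and $g\ge1$, and produces a function bounded by $3B$. We show that, for a suitable $\bar\rho$,
$$\|\rho_{b,s}-r_0\|_2\le Cgs,\qquad\mathcal B(\rho_{b,s},\bar\rho)\le C\zeta gs.\tag{A2}$$

For refitting, take $\bar\rho=\rho_{b,s}$ and use
$$\rho_{b,s}-r_0=(\hat t-t_0)-b(\hat a-a_0)+(\beta_0-b)a_0.$$
For averaging, again take $\bar\rho=\rho_{b,s}$. Jensen's inequality and the lower density bound give $\|\rho_{b,s}-r_0\|_2\le\epsilon/\sqrt\lambda+s$. For flattening, apply Proposition 1 with $\bar\epsilon\le2s$, noting that $L\tau=gs$ and $s^2/\tau=\zeta gs$.

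**The iteration.** Let $j_*$ be the index of the last iterate. Define
$$S^*=S(0)+S(r_0)+\sum_{j<j_*}\ \sum_bS'(\rho_{b,s_j}),$$
where the inner sum runs over the points of the $j$th grid within distance $s_j$ of $\beta_0$. There are at most five such points, and they are deterministic. By Lemma A1 and (A2),
$$\mathbb ES^*\le Cn^{-1/2}\Big(1+\sum_jgs_j\Big)\le Cn^{-1/2}.$$

Put $\xi_j=|\hat\beta^{(j)}-\beta_0|$, and call stage $j$ good if $\xi_j\le s_j/2$. At a good stage, $|b_j-\beta_0|\le s_j$. Then (A2) applies, $S(\rho_{b_j,s_j})\le S^*$, and the projection is onto an interval containing $\beta_0$. Since also $gs_0=1$ and $s_{j-1}=2s_j$, there is a constant $C_1$ such that
$$\xi_j\le C_1(\zeta gs_j+S^*)\quad\text{whenever all stages before }j\text{ are good}.\tag{A3}$$
Every rule has $\zeta g\le\sqrt{c_0}$. Choose $c_0$ so small that Lemma A1 applies and $C_1\sqrt{c_0}\le1/4$.

If all stages before $j_*$ are good, apply (A3) at $j_*$, where $gs_{j_*}\le\min\{1,\max(gs_*,1/n)\}$.

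Otherwise, let $j<j_*$ be the first stage that is not good. Then $s_j/2<\xi_j\le s_j/4+C_1S^*$, so $s_j\le4C_1S^*$ and $\xi_j\le2C_1S^*$. Each step $i\ge j$ moves the iterate by at most $3s_i/2$. Hence $\xi_{j_*}\le\xi_j+3s_j\le14C_1S^*$.

In both cases,
$$|\hat\beta-\beta_0|\le C\{\zeta\min(1,gs_*)+n^{-1}+S^*\}.$$
The chosen rule has $\min(1,gs_*)\le\sqrt2\,\Gamma$, which proves (a).

The analysis of the refitting rule does not use Assumption EXP, so (b) follows when $\zeta\le c_0$. When $\zeta>c_0$, we have $\zeta\min(1,\kappa)\ge c_0^2$, and (b) follows from $|\hat\beta-\beta_0|\le2B$. ∎

## B Proof of Theorem 2

Here $\zeta=\delta$ and $\zeta\Gamma\le\epsilon\sqrt{L\delta}=o(n^{-1/2})$. Theorem 1 therefore gives $b-\beta_0=O_{\mathbb P}(n^{-1/2})$. With probability arbitrarily close to one, $b$ belongs to a deterministic set of boundedly many grid points. So it suffices to prove the expansion for deterministic pilots with $b-\beta_0=O(n^{-1/2})$.

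Put $\theta_n=\{(\epsilon^2+n^{-1})(\delta+n^{-1/2})\}^{1/2}$. The rate conditions give $\theta_n=o(n^{-1/2})$, and
$$\frac{\epsilon^2+n^{-1}}{\tau}=\tau(\delta+n^{-1/2})=\theta_n.$$
In particular $\tau\to0$. Proposition 1 yields $\|\rho-r_0\|_2\to0$ and $\mathcal B(\rho,\bar\rho)=O(\theta_n)$. By Lemma A1, $\mathbb Eh(D;\beta_0,\rho)=o(n^{-1/2})$ and $\hat\beta[\rho]-\beta_0=O_{\mathbb P}(n^{-1/2})$.

Since $\|h(\cdot;\beta_0,\rho)-h_0\|_2\to0$ and $\mathbb Eh_0=0$, Chebyshev's inequality gives
$$\mathbb P_nh(D;\beta_0,\rho)=\mathbb P_nh_0+o_{\mathbb P}(n^{-1/2}).$$
Similarly, $\mathbb P_n\partial_\beta h(D;\beta_0,\rho)=-I_0+o_{\mathbb P}(1)$, where $I_0=\mathbb E\{(1-Y)\sigma(r_0)(A-m_0)^2\}\ge c$. The second derivative in $\beta$ is bounded. Thus, uniformly for $y$ in bounded sets,
$$\sqrt n\,\mathbb P_nh(D;\beta_0+y/\sqrt n,\rho)=\sqrt n\,\mathbb P_nh_0-I_0y+o_{\mathbb P}(1).$$
With probability tending to one, the estimating function changes sign in $[-B,B]$, so $\hat\beta[\rho]$ is a root. Substituting this root gives the expansion.

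Finally, $h_0$ is bounded and $\mathbb Eh_0^2=\mathbb E\{\sigma(r_0)^2e^{-\ell_0}(A-m_0)^2\}\ge c$. The Lindeberg central limit theorem gives the normal limit. ∎

## C Proof of Theorem 3

We describe laws through the exposure distribution among controls, as in Chen (2007). A *design* consists of a slope $\beta$ and finitely many types $z$. Each type has an intercept $r_z$ and a finite nonzero *control measure* $Q_z$ on $[-1,1]$. The design defines the law of $(Z,A,Y)$ proportional to
$$e^{y(\beta a+r_z)}Q_z(da).$$
Under this law, $\mathbb P(Y=1\mid A,Z)=\sigma(\beta A+r_Z)$, and the law of $A$ given $Z=z$ and $Y=0$ is proportional to $Q_z$. The marginal law of $(A,Y)$ is determined by the two measures
$$\sum_zQ_z(da)\qquad\text{and}\qquad\sum_ze^{\beta a+r_z}Q_z(da).\tag{C1}$$

A *realization* of the design takes $X$ uniform on $[0,1]$ and sets $Z=z(X)$, for a step function $z(\cdot)$ that gives the correct type probabilities. It then draws $(A,Y)$ given $Z$. If the fits do not depend on $x$, their errors are the same in every realization.

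The next lemma is the familiar device of hiding a variable in a continuous covariate (Robins and Ritov, 1997; Shah and Peters, 2020).

**Lemma C1.** *If two designs with slopes $0$ and $b>0$ have the same law of $(A,Y)$, then their sets of realizations are indistinguishable at distance $b$.*

*Proof.* For either design, choose a step function $\phi$ on $[0,1)$ that maps the uniform law to the law of $Z$. Let $V_1,\dots,V_K$ be independent and uniform on $[0,1)$. On the $i$th of $K$ equal cells of $[0,1]$, put $z(x)=\phi\{(Kx+V_i)\bmod1\}$. Every value of $(V_1,\dots,V_K)$ gives a realization, so this defines a prior on realizations.

Condition on $X_1,\dots,X_n$ lying in distinct cells. Under either mixture, the pairs $(A_i,Y_i)$ are then independent draws from the common marginal law. The two mixtures therefore agree on an event of probability at least $1-n^2/K$. Every estimate is at distance at least $b/2$ from $0$ or from $b$. So the average of the two error probabilities is at least $(1-n^2/K)/2$. Let $K\to\infty$. ∎

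In the rest of the Appendix, $\gamma>0$ is a sufficiently small absolute constant, and the constants $C$ do not depend on $\gamma$.

**Step 1: blocks of exposure levels.** Starting from $1$ and moving down, take $k$ consecutive disjoint blocks $\mathcal A_1^+,\dots,\mathcal A_k^+$ of positive exposure levels:

- If $L<16$, let $k=2$. Each block has $\lfloor J/4\rfloor$ grid points, or length $1/2$ when $J=\infty$.
- If $L\ge16$, let $k=\lfloor L/8\rfloor$. Each block has $\lceil J/L\rceil$ grid points, or length $2/L$ when $J=\infty$. These blocks lie in $[1/2,1]$.

Put $\mathcal A_z^-=-\mathcal A_z^+$ and $\mathcal A_z=\mathcal A_z^+\cup\mathcal A_z^-$. Let $\nu_z^\pm$ be $\mu$ conditioned on $\mathcal A_z^\pm$. In all cases,
$$L/16\le k\le L/2,\qquad\mu(\mathcal A_z)\ge\frac8{7L},\qquad\int a\,d\nu_z^+\ge\frac14.$$
Also, $\nu_{z+1}^+$ is a translate of $\nu_z^+$ by at most $2/k$.

Define weights $w_z=\min(z,k+1-z)^2$. They satisfy $\sum_zw_z\asymp k^3$, $\sqrt{w_z}\le k$, $w_{z\pm1}\le4w_z$ and $|w_{z\pm1}-w_z|\le3\sqrt{w_z}$ for $1\le z\le k$. Set
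$$p=\gamma k\zeta\le\gamma,\qquad\Delta=\gamma\Gamma/k,\qquad b=p\Delta=\gamma^2\zeta\Gamma.$$
The fit has $\hat\ell(a,x)=z\Delta$ for $a\in\mathcal A_z$, and $\hat\ell=0$ off the blocks. We take $\hat m=\hat a=\hat t=0$.

**Step 2: two decompositions of the same measures.** For numbers $d_z$ to be chosen in Step 3, put
$$r_z=z\Delta,\qquad Q_z=w_z\nu_z^++(w_z+d_z)\nu_z^-,\qquad Q=\sum_zQ_z.$$
Let $r_z'=r_z$, except that $r_1'=r_1-b$ and $r_k'=r_k+b$.

For $a$ in any block, $\hat\ell(a)-ba$ lies in $[r_1',r_k']$. Write $e^{\hat\ell(a)-ba}$ as a convex combination of the two consecutive numbers $e^{r_z'}$ that enclose it. Call the coefficients $\Lambda_z(a)$, with all other coefficients zero. Thus
$$\sum_z\Lambda_z(a)=1,\qquad\sum_ze^{ba+r_z'}\Lambda_z(a)=e^{\hat\ell(a)}.$$
The measures $Q_z'=\Lambda_zQ$ then satisfy
$$\sum_zQ_z'=\sum_zQ_z,\qquad\sum_ze^{ba+r_z'}Q_z'=\sum_ze^{r_z}Q_z.\tag{C2}$$
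On $\mathcal A_j$, the value $\hat\ell(a)-ba$ is within $2b$ of $r_j'$, while consecutive intercepts are at least $\Delta$ apart. Hence
$$1-\Lambda_j\le Cp\quad\text{and}\quad\Lambda_z=0\ \text{ for }|z-j|>1,\qquad\text{on }\mathcal A_j.\tag{C3}$$

**Step 3: making each $Q_z'$ have mean zero.** The equations $\int a\,dQ_z'=0$ take the form $Hd=y$, where
$$H_{zj}=\int|a|\Lambda_z\,d\nu_j^-,\qquad y_z=\sum_jw_j\int a\Lambda_z\,d(\nu_j^++\nu_j^-).$$
Put $F_j^\pm=\int a\Lambda_{j\pm1}\,d(\nu_j^++\nu_j^-)$, with all terms having an index outside $\{1,\dots,k\}$ set to zero. Since $\nu_j^++\nu_j^-$ is symmetric,
$$y_z=(w_{z-1}F_{z-1}^+-w_zF_z^+)+(w_{z+1}F_{z+1}^--w_zF_z^-).$$
By (C3), $|F_j^\pm|\le Cp$. For $3\le j\le k-2$ and $a\in\mathcal A_j$,
$$\Lambda_{j+1}(a)=\frac{(e^{-ba}-1)_+}{e^\Delta-1},\qquad\Lambda_{j-1}(a)=\frac{(1-e^{-ba})_+}{1-e^{-\Delta}}.$$
These expressions do not depend on $j$, and their products with $a$ are $Cp$-Lipschitz on $[-1,1]$. Consecutive blocks are translates by at most $2/k$, so $|F_{j+1}^\pm-F_j^\pm|\le Cp/k$ for $3\le j\le k-3$. It follows that, for $4\le z\le k-3$,
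$$|y_z|\le Cp(\sqrt{w_z}+w_z/k)\le Cp\sqrt{w_z}.$$
The same bound holds for the remaining $z$, because the weights involved are then at most $16$.

Use the norm $\max_z|d_z|/\sqrt{w_z}$. By (C3), $H$ is tridiagonal, its diagonal entries are at least $1/4-Cp\ge1/5$, and its off-diagonal part has operator norm at most $Cp$. For small $\gamma$, a Neumann series gives a solution with
$$|d_z|\le Cp\sqrt{w_z}.\tag{C4}$$
In particular, $w_z+d_z>0$.

**Step 4: adding the density floor.** Let $\chi_z$ be the sign of $z-(k+1)/2$, so that $\sum_zw_z\chi_z=0$. Define
$$\varphi(a)=\frac{\sum_zw_z(e^{ba+r_z'}-e^{r_z})}{\sum_zw_z\chi_ze^{r_z}}.$$
The numerator is at most $Cbk^3$ in absolute value. The denominator is at least $\Delta\sum_zw_z|z-(k+1)/2|\ge c\Delta k^4$. Therefore $|\varphi|\le Cp/k$.

The two designs are as follows.

| Design | Slope | Intercepts | Control measures |
|---|---|---|---|
| 0 | $0$ | $r_z$ | $Q_z+3\lambda w_z(1+\chi_z\varphi)\mu$ |
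| 1 | $b$ | $r_z'$ | $Q_z'+3\lambda w_z\mu$ |

By (C2) and the definition of $\varphi$, both measures in (C1) agree between the designs. Let $\mathcal Q_0$ and $\mathcal Q_1$ be their sets of realizations. By Lemma C1, these sets are indistinguishable at distance $b$. It remains to check the assumptions.

**Step 5: Assumptions REG and EXP.** All slopes and intercepts are at most $2\gamma$ in absolute value. By (C3) and (C4), in either design the control measure of type $z$ has mass $(2+3\lambda)w_z\{1+O(p)\}$. Its $\mu$-density lies between
$$3\lambda w_z(1-Cp)\qquad\text{and}\qquad w_z\{2/\mu(\mathcal A_z)+3\lambda\}(1+Cp).$$
To pass from controls to the whole population, we multiply by one plus the odds. This factor is constant in $a$ up to a factor $1+O(b)$.

It follows that $\mathbb P(Z=z)\asymp w_z/k^3$. The density of $A$ given $Z$ lies between $\frac{12}{11}\lambda(1-Cp)$ and $\frac78L(1+Cp)$, where the first bound uses $\lambda\le1/4$. For small $\gamma$, this gives Assumption EXP.

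The law of $A$ given $Z=z$ is also within total variation distance $Cp$ of $(\nu_z^++\nu_z^-+3\lambda\mu)/(2+3\lambda)$. That law has mean zero and second moment at least $1/16$. Hence $\mathrm{Var}(A\mid Z)\ge1/20$, which gives Assumption REG.

**Step 6: Assumption ML.** In design 1, Step 3 and the symmetry of $\mu$ give $m_0=0=\hat m$. In design 0, (C4) and the bound on $\varphi$ show that the control mean of type $z$ is at most $Cp/\sqrt{w_z}$ in absolute value. Therefore
$$\|m_0\|_2^2\le C\sum_z\frac{w_z}{k^3}\cdot\frac{p^2}{w_z}=\frac{Cp^2}{k^2}=C\gamma^2\zeta^2.$$
In both designs, $|a_0-m_0|\le Cb$ and $|t_0|\le k\Delta+2b\le3\gamma\Gamma$. So the errors of $\hat m$, $\hat a$ and $\hat t$ meet their bounds for small $\gamma$.

For the full model, $|\hat\ell-\ell_0|\le3\gamma\Gamma$ everywhere. The components added in Step 4 have total probability at most $C\lambda$. They contribute at most $C\lambda\gamma^2\Gamma^2$ to the squared error.

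The components $Q_z$ of design 0 contribute nothing. In particular, $\hat\ell=\ell_0$ almost surely in design 0 when $\lambda=0$.

Under $Q_z'$, the error is at most $2b$ on $\mathcal A_z$ and at most $\Delta+2b$ on the neighbouring blocks. By (C3), those blocks carry a fraction at most $Cp$ of the mass. The components $Q_z'$ thus contribute at most
$$C(b^2+p\Delta^2)\le Cp\Delta^2=C\gamma^3\zeta\Gamma^2/k.$$
Since $k\ge L/16$, both designs satisfy
$$\|\hat\ell-\ell_0\|_2^2\le C\gamma^2\Gamma^2(\lambda+\zeta/L)\le\epsilon^2.$$
This proves the theorem. The pointwise bounds in this step also give the uniform error bound in Remark 7. ∎

## D Proof of Theorem 4

Let $k=\lceil1/(\gamma\zeta)\rceil$ and $C_0=8/\gamma$, so that $J\ge4k$. Let $\alpha_1>\dots>\alpha_k\ge1/2$ be the $k$ largest grid points. Put $w_z=\min(z,k+1-z)^2$ for $0\le z\le k+1$, and define
$$b=\gamma\min(1,\kappa)/k,\qquad r_1=0,\qquad r_{z+1}=r_z+b(\alpha_z+\alpha_{z+1})\quad(1\le z<k).$$
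The fit has $\hat\ell(\pm\alpha_z,x)=r_z$ and $\hat\ell=0$ elsewhere. We take $\hat m=\hat a=\hat t=0$.

Design 0 has slope $0$ and types $1,\dots,k$. Type $z$ has intercept $r_z$ and control mass $w_z$ at each of $\pm\alpha_z$.

Design 1 has slope $b$ and types $0,\dots,k$. Type $z$ has control mass $w_z$ at $-\alpha_z$ and $w_{z+1}$ at $\alpha_{z+1}$, with zero masses omitted. Its intercept is
$$r_z+b\alpha_z=r_{z+1}-b\alpha_{z+1},$$
where we use the right side for $z=0$ and the left side for $z=k$.

In both designs, each level $\pm\alpha_z$ has total control mass $w_z$ and logit $r_z$. So the laws of $(A,Y)$ agree, and $\hat\ell=\ell_0$ almost surely in both.

The control means in design 0 vanish. In design 1, type $z$ has probability of order $(w_z+w_{z+1})/k^3$. For $0<z<k$, its control mean has absolute value
$$\frac{|w_{z+1}\alpha_{z+1}-w_z\alpha_z|}{w_z+w_{z+1}}\le\frac C{\sqrt{w_z+w_{z+1}}},$$
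because $\alpha_z-\alpha_{z+1}\le1/k$. The same bound holds for the two end types, which have total control mass one. Thus $\|m_0\|_2\le C/k\le C\gamma\zeta$.

In both designs, $|a_0-m_0|\le Cb$. The intercepts and $t_0$ are at most $Ckb=C\gamma\min(1,\kappa)$ in absolute value. Moreover,
$$\mathbb E\,\mathrm{Var}(A\mid X)=\mathbb EA^2-\|a_0\|_2^2\ge1/4-C\gamma^2.$$
So Assumptions REG and ML hold for small $\gamma$, and Assumption EXP is automatic. Lemma C1 applies, and $b\ge\gamma^2\zeta\min(1,\kappa)/2$. ∎

## E Proofs of the corollaries

Indistinguishability at distance $b$ implies that every estimator has maximal risk at least $b/4$.

For Corollary 1, the upper bounds are Theorem 1. Theorems 3 and 4 give the lower bounds involving $\zeta$, and these bounds are trivial when $\zeta=0$. If Assumption EXP is dropped, apply Theorem 4 with any $J\ge C_0/\zeta$.

It remains to obtain the term $n^{-1/2}$. Take all four fits to be zero. Compare two designs with a single type, control measure $\mu$ and intercept zero, having slopes $0$ and $b=\gamma n^{-1/2}$. Use $\mu=\mu_4$ if Assumption EXP is dropped.

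Both designs have $m_0=0$ and exposure density $1+O(b)$. The other three errors are at most $Cb\le n^{-1/2}\le\epsilon\le\kappa$, so both laws satisfy the assumptions. Their likelihood ratio for one observation is uniformly $1+O(b)$. Hence the chi-squared divergence between the two samples is at most $(1+Cb^2)^n-1\le e^{C\gamma^2}-1$. Le Cam's two-point inequality gives $\mathcal R_n\ge cn^{-1/2}$.

For Corollary 2, apply Theorem 3 with $\lambda=0$ and $\kappa=\infty$, so that $\zeta\Gamma=\min(\delta,\epsilon\sqrt{L\delta})$. Its last two assertions give $\mathcal Q_0\subset\mathcal P(\hat f;0,\delta,\infty)$ and $\mathcal Q_1\subset\mathcal P(\hat f;\epsilon,0,\infty)$, which proves the lower bound. When $\delta=c_0/L$, Theorem 1(a) applies to each class separately, and its term $\zeta\Gamma$ vanishes for both. ∎
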